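\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Leb}{\mathrm{Leb}_\Omega}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{About what conditional Wasserstein GANs learn from one sample per condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discriminator that is Lipschitz-1 in the sample but not in the condition allows one to exchange an expectation and a supremum in the loss of a conditional Wasserstein GAN. If the condition is continuous, each of its values occurs only once in the training data, and the exchange goes one step further than intended. A known remedy for the resulting mode collapse is to show the discriminator several samples at once. This note studies what the generator learns against an optimal discriminator that sees $K$ samples in dimension $d$. For isotropic targets it still collapses if $K\ll\sqrt d$. For $d\geq2$ and $K\to\infty$ it converges to the density proportional to $p(x|y)^{d/(d+1)}$ instead of the conditional density $p(x|y)$. We also obtain the asymptotics of the optimal loss, with an explicit constant in the plane.
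\end{abstract}

Let the training data consist of pairs $(x,y)\in X\times Y$ with marginal distribution $p(y)$ and conditional densities $p(x|y)$, where $X=\RR^d$ and $Y$ is a Euclidean space. A generator is a measurable map $G(z,y)$ of the condition $y$ and of a random variable $z$ that is uniform on $[0,1]$. We write $\Gcal(y)$ for the law of $G(z,y)$. A conditional Wasserstein GAN \cite{mirza,arjovsky} aims to bring $\Gcal(y)$ close to $p(\cdot|y)$ in the Wasserstein-1 distance $\Wcal$, using the identity
\begin{align}
\label{eq:exchange}
\EE_{y}\left[\Wcal(\Gcal(y),p(\cdot|y))\right]=\sup_{D}\EE_{x,y}\left[D(x,y)-\EE_z[D(G(z,y),y)]\right]\,.
\end{align}
Here $D$ is Lipschitz-1 in $x$ and merely measurable in $y$. The identity was put forward by Adler and \"Oktem \cite{adler}. Martin \cite{martin} justified the underlying exchange of supremum and expectation for continuously distributed $y$, with discriminators that treat each small box of conditions separately.

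The same freedom has a side effect. If $y$ is continuously distributed, the conditions $y_1,\dots,y_N$ in the training data are distinct, so $D$ can treat each training pair separately. The supremum then passes through the average over $x$ as well. The empirical version of \eqref{eq:exchange} becomes the average of $\EE_z|G(z,y_n)-x_n|$, which gives the generator no reason to use $z$; compare the discussion in \cite{bendel}.

Against this collapse it is proposed in \cite{adler} to let the discriminator compare a pair of generated samples with a pair in which one member is the real sample. We allow any number $K$ of samples, as is done for unconditional GANs in \cite{lin}. For a probability measure $\mu$ on $X$ and $x\in X$ put
\begin{align*}
\mu^K=\mu^{\otimes K}\,,\qquad \mu^K_x=\frac1K\sum_{i=1}^K\mu^{\otimes(i-1)}\otimes\delta_x\otimes\mu^{\otimes(K-i)}\,.
\end{align*}
Let $\Dcal_K$ be the set of measurable functions on $X^K\times Y$ that are Lipschitz-1 on $X^K=\RR^{dK}$ for the Euclidean norm.\footnote{This is the norm that a gradient penalty on the stacked input enforces. For the norm $\sum_i|u_i|$ nothing is gained over $K=1$, as the discriminator $-\sum_i|u_i-x_n|$ shows.} The training objective is
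\begin{align}
\label{eq:empirical}
\widehat\Lcal_{K,N}(G)=\sup_{D\in\Dcal_K}\frac1N\sum_{n=1}^N\int D(\bu,y_n)\,d\left(\Gcal(y_n)^K_{x_n}-\Gcal(y_n)^K\right)(\bu)\,.
\end{align}
The case $K=1$ is the empirical version of \eqref{eq:exchange}, and $K=2$ is the objective of \cite{adler}. It is shown there that the second sample does not change the optimal generator if the average over the data is replaced by the true expectation \emph{inside} the supremum. Experiments in \cite{bendel} indicate that it prevents a complete collapse but leaves a considerable error. What \eqref{eq:empirical} itself asks the generator to learn does not seem to have been studied for any $K\geq2$.

This note answers the question at both ends of the range of $K$. For isotropic targets, an optimal generator keeps at most a fraction $(1+\sqrt2)K/\sqrt d$ of the spread of the target (Theorem \ref{thm:collapse}). Our main statement, Theorem \ref{thm:main}, says that for $K\to\infty$ the generator overshoots and converges to the tempered density
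\begin{align}
\label{eq:tempered}
p^*(x|y)=\frac{p(x|y)^{d/(d+1)}}{Z(y)}\,,\qquad Z(y)=\int p(x|y)^{d/(d+1)}\,dx\,.
\end{align}

That sample versions of Wasserstein losses can have wrong minimizers is known from \cite{bellemare}. The exponent in \eqref{eq:tempered} is that of optimal quantization \cite{zador,graf}, and a similar flattening was found in \cite{thiede} for the loss $\EE\min_i|G(z_i,y)-x|$. That loss is only a lower bound for ours. Once a generated sample has been moved to $x$, the other $K-1$ samples have to be rearranged so that they look independent again, and this is a nonlocal task. In the plane it changes the order of the loss by a factor $\sqrt{\log K}$, familiar from random matching \cite{akt}. Our estimates in the plane borrow the idea of linearizing to a Dirichlet energy from \cite{ast}. For $d\geq3$ we use the $\ell_2$ matching distance between point configurations \cite{roeckner,decreusefond} and pass to stationary local limits, a common device in random transport problems, see e.g.\ \cite{huesmann}.

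\begin{assumption}
\label{ass:data}
The training pairs are independent and identically distributed, and $p(y)$ has no atoms.
\end{assumption}
\begin{assumption}
\label{ass:cube}
We have $d\geq2$, all densities $p(\cdot|y)$ are supported in one closed cube $\Omega$, and generators take values in $\Omega$.
\end{assumption}

No regularity of $p(x|y)$ is needed in either variable. The restriction on the generators is harmless, since projecting their output onto $\Omega$ does not increase \eqref{eq:empirical}. After a translation and a dilation we may take $\Omega=[-\frac12,\frac12]^d$. The case $d=1$ is not covered by Theorem \ref{thm:main}. All statements concern the supremum over the whole class $\Dcal_K$, which a trained network need not attain.

For $\mu$ with finite first moment define
\begin{align*}
S_K(\mu,x)=\Wcal(\mu^K,\mu^K_x)\,,\qquad\text{and put}\qquad\Lcal_K(G)=\EE_{x,y}\left[S_K(\Gcal(y),x)\right]\,.
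\end{align*}
Coupling the $K$ coordinates one by one gives
\begin{align}
\label{eq:continuity}
|S_K(\mu,x)-S_K(\mu',x')|\leq2K\,\Wcal(\mu,\mu')+|x-x'|\,.
\end{align}

\begin{lemma}
\label{lem:exchange}
Almost surely $\widehat\Lcal_{K,N}(G)=\frac1N\sum_nS_K(\Gcal(y_n),x_n)$ for all $G$. As $N\to\infty$, this converges almost surely to $\Lcal_K(G)$, uniformly on any given class of generators that is totally bounded for $\sup_y\Wcal(\Gcal(y),\Gcal'(y))$.
\end{lemma}
\begin{proof}
By Assumption \ref{ass:data} the $y_n$ are distinct. The functions $D(\cdot,y_n)$ can thus be chosen independently of each other, and the Kantorovich-Rubinstein duality gives the identity. For the convergence apply the law of large numbers to a finite net of generators and use \eqref{eq:continuity}.
\end{proof}

So $\Lcal_K$ is the loss seen by a fixed generator architecture on a large data set. We study its near-minimizers among all generators. By \eqref{eq:continuity}, every class of generators that is dense for $\EE_y[\Wcal(\Gcal(y),\Gcal'(y))]$ has the same infimum.

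Until Theorem \ref{thm:main} we fix $y$ and drop it from the notation. Thus $p$ is a probability density on $\Omega$, the letter $\mu$ denotes probability measures on $\Omega$, and
\begin{align*}
L_K(\mu)=\int S_K(\mu,x)\,p(x)\,dx\,,\qquad r_K=\begin{cases}\sqrt{\log K/K}\,,&d=2\,,\\K^{-1/d}\,,&d\geq3\,,\end{cases}
\end{align*}
for $K\geq2$. We write $|A|$ for the volume of $A$ and $\Leb$ for the uniform distribution on $\Omega$. Constants $C$ may change from line to line and depend only on $d$ and on their subscripts.

\begin{lemma}
\label{lem:energy}
Let $F$ range over the smooth Lipschitz-1 functions on $X^K$ that are symmetric in their $K$ arguments. Put $\phi_F(x)=\EE[F(x,u_2,\dots,u_K)]$ with independent $u_i\sim\mu$. Then
\begin{align}
\label{eq:energy}
S_K(\mu,x)=\sup_F\left(\phi_F(x)-\int\phi_F\,d\mu\right),\quad|\nabla\phi_F|\leq1\,,\quad\int|\nabla\phi_F|^2d\mu\leq\frac1K\,.
\end{align}
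If $\mu\geq\theta\,\Leb$ with $\theta>0$, then the oscillation of $\phi_F$ on $\Omega$ is at most $C_\theta r_K$. In particular $S_K(\mu,x)\leq C_\theta r_K$ for all $x\in\Omega$.
\end{lemma}
\begin{proof}
Both $\mu^K$ and $\mu^K_x$ are invariant under permutations, so the test functions in the duality can be symmetrized and then mollified. This gives the first identity. The second claim is clear. For the third, Jensen's inequality and symmetry give $K\int|\nabla\phi_F|^2d\mu\leq\sum_i\int|\nabla_iF|^2d\mu^K\leq1$.

On a convex domain one has the potential estimate \cite[Lemma 7.16]{gilbarg}
\begin{align*}
\left|\phi_F(x)-\int\phi_F\,d\Leb\right|\leq C\int_\Omega|\nabla\phi_F(u)|\,|u-x|^{1-d}\,du\,.
\end{align*}
With $a=K^{-1/d}$, use $|\nabla\phi_F|\leq1$ where $|u-x|\leq a$ and the Cauchy-Schwarz inequality elsewhere. The right hand side is then at most
\begin{align*}
Ca+C(\theta K)^{-1/2}\left(\int_a^{\sqrt d}r^{1-d}\,dr\right)^{1/2}\leq C_\theta r_K\,.&\qedhere
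\end{align*}
\end{proof}

We next define the constant $c_d$ that appears in the limit. In the plane it is
\begin{align*}
c_2=\frac1{\sqrt{4\pi}}\,.
\end{align*}
For $d\geq3$ it is the least cost of hiding an extra point in a Poisson process. A configuration is a locally finite counting measure on $\RR^d$, and all Radon measures carry the vague topology. A matching of two configurations $\xi,\xi'$ is a counting measure $\gamma$ on $\RR^d\times\RR^d$ with marginals $\xi$ and $\xi'$. For a lower semicontinuous weight $w\geq1$ let
\begin{align*}
\rho_w(\xi,\xi')=\inf_\gamma\left(\int w(u,v)\,|u-v|^2\,d\gamma(u,v)\right)^{1/2}\in[0,\infty]\,.
\end{align*}
For two random configurations let $\Tcal_w$ be the infimum of $\EE[\rho_w]$ over all couplings of their laws. If $\Pi_\lambda$ is a Poisson process with intensity measure $\lambda$, we put $s_w(\lambda)=\Tcal_w(\Pi_\lambda+\delta_0,\Pi_\lambda)$. The index is omitted when $w=1$. Finally,
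\begin{align}
\label{eq:constant}
c_d=\inf_\Lambda\EE[s(\Lambda)]\,,
\end{align}
where $\Lambda$ ranges over the stationary random measures on $\RR^d$ whose mean density $\EE[\Lambda([0,1]^d)]$ is at most $1$. Random measures are needed because the generator is free to develop a fine structure at the scale $K^{-1/d}$. We do not know the value of $c_d$ for $d\geq3$, but the limit \eqref{eq:tempered} does not depend on it.

\begin{lemma}
\label{lem:constant}
Let $d\geq3$.
\begin{enumerate}
\item[(a)] $\Tcal_w$ is lower semicontinuous under convergence in distribution, and $s_w$ is lower semicontinuous.
\item[(b)] We have $c_d>0$, and $\EE[s(\Lambda)]\geq c_d\,a^{-1/d}$ for stationary $\Lambda$ of mean density at most $a$.
\item[(c)] The infimum \eqref{eq:constant} is unchanged if $\Lambda$ is required to be ergodic with mean density $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\xi_n\to\xi$ and $\xi_n'\to\xi'$, and let $\gamma_n$ be matchings of bounded cost. A subsequence converges vaguely to a counting measure $\gamma$. Matched points are at bounded distance, so $\gamma$ has the marginals $\xi$ and $\xi'$. Its cost is at most the lower limit of the costs. Hence $\rho_w$ is lower semicontinuous. The property passes to $\Tcal_w$ because couplings of tight families are tight. It passes to $s_w$ because the law of $\Pi_\lambda$ depends continuously on $\lambda$.

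(b) The cost $\rho(\xi+\delta_0,\xi')$ is at least the distance from $0$ to $\xi'$. If $\Lambda$ has mean density at most $1$, this distance is below $r$ with probability at most $|B(0,r)|$. Thus $c_d>0$. A dilation by $h$ multiplies $s$ by $h$ and the mean density by $h^{-d}$, which gives the second claim.

(c) Let $c'$ be the restricted infimum. Decompose $\Lambda$ into ergodic components, with random mean density $a$. By scaling, a component has expected cost at least $c'a^{-1/d}$; for $a=0$ the cost is infinite. Since $\EE[a]\leq1$, Jensen's inequality gives $\EE[s(\Lambda)]\geq c'$.
\end{proof}

The next two lemmas show that $L_K/r_K$ behaves like the functional $c_d\int p\,g^{-1/d}$ of the generated density $g$. The first one applies to arbitrary sequences of laws, including singular ones.

\begin{lemma}
\label{lem:lower}
Let $\mu_K\to\mu$ weakly as $K\to\infty$ along a sequence of integers, and let $g$ be the density of the absolutely continuous part of $\mu$. Then
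\begin{align*}
\liminf\frac{L_K(\mu_K)}{r_K}\geq c_d\int_{\{p>0\}}p\,g^{-1/d}\,.
\end{align*}
\end{lemma}
\begin{proof}
It suffices to show that every compact $A\subseteq\Omega$ with $|A|>0$ satisfies
\begin{align}
\label{eq:local}
\liminf\frac1{r_K}\int_AS_K(\mu_K,x)\,dx\geq c_d\,|A|\left(\frac{\mu(A)}{|A|}\right)^{-1/d}.
\end{align}
Indeed, remove from $\{p>0\}$ a null set that carries the singular part of $\mu$. Given $\eps>0$, split the rest into countably many Borel sets on which $p$ and $g+\eps$ vary by a factor of at most $1+\eps$. Applying \eqref{eq:local} to compact subsets of finitely many of these sets and using inner regularity, we get the lower bound $(1+\eps)^{-2}c_d\int p\,(g+\eps)^{-1/d}$. Then let $\eps\to0$.

\emph{Proof of \eqref{eq:local} for $d\geq3$.} Pass to a subsequence that realizes the lower limit. Let $x$ be uniform on $A$, and let $\Lambda_K$ be the image of $K\mu_K$ under $u\mapsto K^{1/d}(u-x)$. Then $K^{1/d}S_K(\mu_K,x)=S_K(\Lambda_K/K,0)$. For every open ball $B$ around $0$, Fubini's theorem gives
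\begin{align*}
\EE[\Lambda_K(B)]\leq\frac{|B|}{|A|}\,\mu_K(A+K^{-1/d}B)\,,
\end{align*}
and the upper limit of the right hand side is at most $|B|\mu(A)/|A|$. So along a further subsequence $\Lambda_K$ converges in distribution to a random measure $\Lambda$. Translating $\Lambda_K$ by a fixed vector amounts to translating $A$ by $O(K^{-1/d})$, which changes the law of $x$ by $o(1)$ in total variation. Hence $\Lambda$ is stationary, with mean density at most $\mu(A)/|A|$.

By Skorokhod's representation we may assume that $\Lambda_K\to\Lambda$ almost surely. Fix such a realization. The configuration formed by $K$, or by $K-1$, independent points with law $\Lambda_K/K$ converges in distribution to $\Pi_\Lambda$, as one reads off from the Laplace functionals. A coupling of two $K$-tuples induces a matching of their configurations with the same cost. Lemma \ref{lem:constant}(a) therefore gives $\liminf S_K(\Lambda_K/K,0)\geq s(\Lambda)$. Now \eqref{eq:local} follows from Fatou's lemma and Lemma \ref{lem:constant}(b).

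\emph{Proof of \eqref{eq:local} for $d=2$.} Fix $H\geq1$ and $0<\eps<\frac12$. Call $x$ good if $\mu_K(B(x,r))\leq Hr^2$ for all $r>0$. By the weak maximal inequality, the points that are not good have area at most $C/H$. Put
\begin{align*}
a=\frac{\log K}{\sqrt K}\,,\qquad b=\frac1{\log K}\,,\qquad\ell=\log\frac ba\sim\frac12\log K\,,
\end{align*}
and
\begin{align*}
f(u)=\int_a^b1_{\{|u|<r\}}\frac{dr}r\,,\quad k(u)=\frac{1_{\{|u|\leq2b\}}}{\max(|u|,a)}\,,\quad g_K(x)=\frac1{2\pi\ell}\int k(u-x)^2d\mu_K(u)\,.
\end{align*}
Since $\int k^2=2\pi\ell+O(1)$ and $b\to0$, we have $\limsup\int_Ag_K\leq\mu(A)$.

Fix a good point $x$ and translate it to the origin. Summing over dyadic annuli gives $g_K(x)\leq CH$. Let $(\bu,\bv)$ be an optimal coupling of $\mu_K^K$ and $(\mu_K)^K_x$. Then
\begin{align}
\label{eq:gain}
\EE\sum_i\left(f(v_i)-f(u_i)\right)=f(0)-\int f\,d\mu_K\geq\ell-Hb^2\,.
\end{align}
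Outside an event of probability at most $\exp(-c\log^2K)$, where $c=c(H,\eps)>0$ and $K$ is large, we have
\begin{gather*}
\sum_ik(u_i)^2\leq2\pi K\ell\,(g_K(x)+\eps)\,,\\
\#\{i:|v_i|<r\}\leq12HKr^2\quad\text{for all }r\in[a,b]\,.
\end{gather*}
The first bound is Bernstein's inequality for summands in $[0,a^{-2}]$, as $Ka^2=\log^2K$. The second is Chernoff's bound at the radii $2^ja$. The exceptional event contributes $o(1)$ to \eqref{eq:gain}, because $0\leq f\leq\ell$.

Call $i$ short if $|u_i-v_i|\leq\eps\max(|u_i|,a)$, and long otherwise. For short $i$ we have $|\nabla f|\leq k(u_i)/(1-\eps)$ on the segment from $u_i$ to $v_i$. By the Cauchy-Schwarz inequality,
\begin{align*}
\sum_{i\text{ short}}\left(f(v_i)-f(u_i)\right)\leq\frac{|\bu-\bv|}{1-\eps}\sqrt{2\pi K\ell\,(g_K(x)+\eps)}\,.
\end{align*}
A long $i$ with $|v_i|<r\leq|u_i|$ satisfies $|u_i-v_i|>\eps r$. Hence
\begin{align*}
\sum_{i\text{ long}}\left(f(v_i)-f(u_i)\right)\leq\int_a^b\min\left(\frac{|\bu-\bv|^2}{\eps^2r^2},\,12HKr^2\right)\frac{dr}r\leq\frac{\sqrt{12HK}}\eps\,|\bu-\bv|\,.
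\end{align*}
The long indices are thus negligible, by a factor of order $\ell^{-1/2}$. Inserting both bounds into \eqref{eq:gain} and using $\EE|\bu-\bv|=S_K(\mu_K,x)$, we find, uniformly in good $x$,
\begin{align*}
S_K(\mu_K,x)\geq(1-\eps-o(1))\,c_2\,r_K\,(g_K(x)+\eps)^{-1/2}\,.
\end{align*}
If $A_K$ is the good part of $A$, Jensen's inequality gives
\begin{align*}
\int_{A_K}(g_K+\eps)^{-1/2}\geq|A_K|^{3/2}\left(\int_Ag_K+\eps|A|\right)^{-1/2}.
\end{align*}
Letting $K\to\infty$, then $H\to\infty$ and $\eps\to0$, we obtain \eqref{eq:local}.
\end{proof}

Lemmas \ref{lem:energy} and \ref{lem:lower} with $\mu_K=\Leb$ and $p=1$ show that $c_d<\infty$. For the matching upper bound with $d\geq3$ we have to fit a coupling of infinite Poisson processes into a sample of exactly $K$ points. To this end we give the generator an atom at the origin, which serves as a reservoir for all the points that are not needed.

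\begin{lemma}
\label{lem:upper}
For every continuous and positive probability density $g$ on $\Omega$,
\begin{align*}
\limsup_{K\to\infty}\,\inf_\mu\frac{L_K(\mu)}{r_K}\leq c_d\int p\,g^{-1/d}\,.
\end{align*}
\end{lemma}
\begin{proof}
\emph{The case $d=2$.} Let $\mu$ have the density $g$. Fix $\eps\in(0,1)$, an interior point $x$ of $\Omega$, and a closed disc $B(x,b)\subseteq\Omega$ on which $g\geq(1-\eps)g(x)$. Let $\bar\phi(r)$ be the mean of $\phi_F$ over the circle of radius $r$ around $x$, and put $a=K^{-1/2}$. By \eqref{eq:energy} we have $|\phi_F(x)-\bar\phi(a)|\leq a$ and
\begin{align*}
|\bar\phi(a)-\bar\phi(b)|\leq\frac1{2\pi}\int_{a<|u-x|<b}\frac{|\nabla\phi_F(u)|}{|u-x|}\,du\leq\sqrt{\frac{\log(b/a)}{2\pi(1-\eps)g(x)K}}\,.
\end{align*}
The trace and Poincar\'e inequalities give $|\bar\phi(b)-\int\phi_F\,d\mu|\leq C_{x,b,g}K^{-1/2}$. Therefore $\limsup S_K(\mu,x)/r_K\leq c_2\,g(x)^{-1/2}$. The claim follows from Fatou's lemma for upper limits, which applies by the uniform bound in Lemma \ref{lem:energy}.

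\emph{The case $d\geq3$: choice of $\mu$.} Fix $0<\theta<\frac14$. Divide $\Omega$ into $J$ congruent cubes $Q_j$, where $\max g/J\leq\theta/8$, and put $a_j=\min_{Q_j}g$. Choose strictly smaller concentric cubes $Q_j''\subsetneq Q_j'\subsetneq Q_j$. Let $\chi_j:\RR^d\to[0,1]$ be Lipschitz, equal to $1$ on $Q_j'$ and to $0$ outside $Q_j$. The maps $T_j(u)=\chi_j(u)\,u$ take values in $\Omega$ and have a common Lipschitz constant $L\geq1$.

By Lemma \ref{lem:constant}(c) there is an ergodic $\Lambda$ of mean density $1$ with $\EE[s(\Lambda)]\leq c_d+\theta$. Let $w_R(u,v)$ be $1$ if $|u|,|v|\leq R$, and $L^2$ otherwise. We have $s_{w_R}\leq Ls$. Dominated convergence, applied first to a matching and then to a coupling, gives $s_{w_R}\downarrow s$ as $R\to\infty$. We can therefore fix $R$ with $\EE[s_{w_R}(\Lambda)]\leq c_d+2\theta$. From now on $K$ is large in terms of all these choices.

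Let $h_j=((1-4\theta)(K-1)a_j)^{-1/d}$, and let $\Lambda_j$ be the image of $\Lambda$ under $u\mapsto h_ju$. For a measure $\lambda$ put
\begin{align*}
t_j(\lambda,x)=\Tcal_w(\Pi_\lambda+\delta_x,\Pi_\lambda)\,,\qquad\text{where }w(u,v)=w_{Rh_j}(u-x,v-x)\,.
\end{align*}
Stationarity and scaling give $\EE[t_j(\Lambda_j,x)]\leq h_j(c_d+2\theta)$ for every $x$. By the mean ergodic theorem for random measures \cite[Section 12.2]{daley}, $\Lambda_j(Q_j)/\EE[\Lambda_j(Q_j)]\to1$ in probability. Hence $\Lambda_j$ has a realization $\lambda_j$ with
\begin{gather}
m_j:=\frac{\lambda_j(Q_j)}{K-1}\leq(1-3\theta)\frac{a_j}J\,,\nonumber\\
\int_{Q_j''}t_j(\lambda_j,x)\,p(x)\,dx\leq h_j(c_d+3\theta)\int_{Q_j}p\,.\label{eq:realization}
\end{gather}
Let $\nu_j$ be the image under $T_j$ of the restriction of $\lambda_j/(K-1)$ to $Q_j$. It has mass $m_j\leq\theta/8$, and $\sum_jm_j\leq1-3\theta$. Define
\begin{align*}
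\mu_0=\sum_j\nu_j+\theta\,\Leb+\theta'\delta_0\,,\qquad\mu=\mu_0+\theta\mu_1\,.
\end{align*}
Here $\theta'\geq\theta$ is chosen so that $\mu_0$ has mass $1-\theta$. The measure $\mu_1$ is the law of $\tau u$, with $u\sim\mu_0/(1-\theta)$ and an independent $\tau$ that is uniform on $[0,1]$.

\emph{From $\mu$ to the origin.} Let $F$ be as in Lemma \ref{lem:energy}. Both $|\phi_F(u)-\phi_F(0)|$ and $|\phi_F(\tau u)-\phi_F(0)|$ are at most $C\int_0^1|\nabla\phi_F(tu)|\,dt$. Thus \eqref{eq:energy} gives
\begin{align}
\label{eq:origin}
\int|\phi_F-\phi_F(0)|\,d\mu\leq C\int|\nabla\phi_F|\,d\mu_1\leq C(\theta K)^{-1/2}\,.
\end{align}

\emph{From the origin to $x$.} We claim that for $x\in Q_j''$
\begin{align}
\label{eq:claim}
\phi_F(x)-\phi_F(0)\leq t_j(\lambda_j,x)+C_\theta\sqrt{m_j}\,K^{-1/d}+C_\theta K^{-1/2}\,.
\end{align}
Draw each of $u_2,\dots,u_K$ by first choosing one of the summands of $\mu$. Say that $M$ samples come from $\nu_j$ or $\theta'\delta_0$, and $n$ samples from $\theta\,\Leb$. Condition on these two sets of indices and on the values of all remaining samples.

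For a finite configuration $\omega$ in $\Omega$, add or remove points at the origin until it has $M+1$ points. Insert these points into $F$ together with the remaining samples, and average over the $n$ uniform samples. Call the result $\bar F(\omega)$. If $\omega$ has more than $M+1$ points outside the origin, put $\bar F(\omega)=F(0)$. Then
\begin{align*}
\phi_F(x)-\phi_F(0)=\EE[\Delta(\omega)]\,,\qquad\Delta(\omega)=\bar F(\omega+\delta_x)-\bar F(\omega)\,,
\end{align*}
where $\omega$ is the configuration of the samples from $\nu_j$. Conditionally, it consists of $\mathrm{Bin}(M,q)$ independent points with law $\nu_j/m_j$, where $q=m_j/(m_j+\theta')\leq m_j/\theta$. (If $m_j=0$, then $\omega$ is empty and the next step is not needed.)

The oscillation of $F$ on $\Omega^K$ is at most $\sqrt{dK}$. Events of probability $\exp(-c_\theta K)$ can therefore be absorbed into the last term of \eqref{eq:claim}. In particular we may assume $M,n\geq\theta K/2$. If $\omega$ has at most $M$ points, then $u\mapsto\bar F(\omega+\delta_u)$ is a function as in Lemma \ref{lem:energy}, for the law $\Leb$ and $n+1$ arguments. Hence $|\Delta(\omega)|\leq C_\theta K^{-1/d}$.

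We now replace $\omega$ by a Poisson process $\tilde\omega$ with intensity measure $(K-1)\nu_j$ that is independent of the conditioning. In total variation, $\mathrm{Bin}(M,q)$ is within $q$ of $\mathrm{Poi}(Mq)$ \cite{barbour}. Moreover, $\mathrm{Poi}(\alpha)$ is within $|\sqrt\alpha-\sqrt\beta|\leq|\alpha-\beta|/\sqrt\beta$ of $\mathrm{Poi}(\beta)$, by comparison with the Hellinger distance. The variable $Mq$ has mean $\beta=(K-1)m_j$ and variance at most $q\beta$. The expected distance between the conditional laws of $\omega$ and $\tilde\omega$ is thus at most $q+\sqrt q$. Since $\beta\leq\theta K/8$, the process $\tilde\omega$ has at most $\theta K/4$ points outside an event of probability $\exp(-c_\theta K)$. So the replacement changes $\EE[\Delta]$ by at most the last two terms of \eqref{eq:claim}.

Finally, let $(\xi,\xi')$ be any coupling of two copies of $\Pi_{\lambda_j}$, independent of the conditioning. Let $\tilde\omega$ and $\tilde\omega'$ be the images under $T_j$ of their restrictions to $Q_j$. Both are Poisson processes with intensity measure $(K-1)\nu_j$, so
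\begin{align*}
\EE[\Delta(\tilde\omega)]=\EE\left[\bar F(\tilde\omega+\delta_x)-\bar F(\tilde\omega')\right]\,.
\end{align*}
Take a matching of $\xi+\delta_x$ and $\xi'$, and apply $T_j$ to both points of each pair. Pairs without a point in $Q_j$ become $(0,0)$. There are at most $1+\xi(Q_j)+\xi'(Q_j)\leq1+\theta K/2\leq M+1$ other pairs, again outside an exponentially unlikely event, so they fit into the $M+1$ free arguments of $F$. The map $T_j$ is $L$-Lipschitz, and it is the identity on $B(x,Rh_j)\subseteq Q_j'$. As $F$ is symmetric and Lipschitz-1, we obtain
\begin{align*}
\bar F(\tilde\omega+\delta_x)-\bar F(\tilde\omega')\leq\rho_w(\xi+\delta_x,\xi')
\end{align*}
with the weight $w$ from the definition of $t_j$. Taking expectations and the infimum over couplings proves \eqref{eq:claim}.

\emph{Conclusion.} On the cubes $Q_j''$ we combine \eqref{eq:energy} with \eqref{eq:realization}--\eqref{eq:claim}. Elsewhere we use $S_K(\mu,x)\leq C_\theta K^{-1/d}$. This gives
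\begin{align*}
\limsup_{K\to\infty}\,\inf_\mu\frac{L_K(\mu)}{r_K}\leq{}&\frac{c_d+3\theta}{(1-4\theta)^{1/d}}\sum_ja_j^{-1/d}\int_{Q_j}p\\
&+C_\theta\sqrt{\frac{\max g}J}+C_\theta\int_{\Omega\setminus\bigcup_jQ_j''}p\,,
\end{align*}
where $C_\theta$ does not depend on the cubes. Let first $Q_j''$ increase to $Q_j$, then $J\to\infty$, and finally $\theta\to0$.
\end{proof}

What remains is to minimize $\int p\,g^{-1/d}$ over $g$ and to put the condition back in.

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{ass:data} and \ref{ass:cube} we have $0<c_d<\infty$ and
\begin{align*}
\lim_{K\to\infty}\frac1{r_K}\inf_G\Lcal_K(G)=c_d\,\EE_y\left[Z(y)^{1+1/d}\right]\,.
\end{align*}
If $G_K$ are generators with $\Lcal_K(G_K)\leq(1+o(1))\inf_G\Lcal_K(G)$, then
\begin{align*}
\EE_y\left[\Wcal(\Gcal_K(y),p^*(\cdot|y))\right]\to0\,,
\end{align*}
with $p^*$ and $Z$ as in \eqref{eq:tempered}. In particular, the averaged Wasserstein distance between $\Gcal_K(y)$ and $p(\cdot|y)$ tends to zero if and only if $p(\cdot|y)$ is the uniform distribution on some set for almost every $y$.
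\end{theorem}
\begin{proof}
The bounds on $c_d$ were shown above. Fix $y$, drop it from the notation, and put $V_K=\inf_\mu L_K(\mu)$. For $g\geq0$ with $\int g\leq1$, H\"older's inequality gives
\begin{align}
\label{eq:hoelder}
\int_{\{p>0\}}p\,g^{-1/d}\geq Z^{1+1/d}\,,
\end{align}
with equality exactly when $g=p^*$ almost everywhere. Choose continuous probability densities $g_n$ on $\Omega$ that converge to $p^*$ almost everywhere. Apply Lemma \ref{lem:upper} to $(1-\eps)g_n+\eps$, and let $n\to\infty$ and then $\eps\to0$. This shows $\limsup V_K/r_K\leq c_dZ^{1+1/d}$.

The probability measures on $\Omega$ are weakly compact, so Lemma \ref{lem:lower} and \eqref{eq:hoelder} give the reverse inequality for the lower limit. They also show that if $L_K(\mu_K)=V_K+o(r_K)$ along a sequence of integers, then every limit point of $\mu_K$ has the absolutely continuous part $p^*$. Since $p^*$ has mass $1$, it follows that $\Wcal(\mu_K,p^*)\to0$.

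Now let $y$ vary. By \eqref{eq:continuity}, the infimum $V_K(y)$ can be taken over a fixed countable set of measures. It is therefore measurable, and selecting for each $y$ the first measure that comes within $\eps$ of it defines a generator. Thus $\inf_G\Lcal_K(G)=\EE_y[V_K(y)]$. Lemma \ref{lem:energy} gives $V_K(y)\leq Cr_K$, and the first claim follows by dominated convergence.

For generators $G_K$ as in the statement, the excess
\begin{align*}
\frac1{r_K}\left(\int S_K(\Gcal_K(y),x)\,p(x|y)\,dx-V_K(y)\right)
\end{align*}
is nonnegative and its mean tends to zero. Every subsequence thus has a further subsequence along which the excess tends to zero for almost every $y$. Along it $\Wcal(\Gcal_K(y),p^*(\cdot|y))\to0$ almost everywhere, and by boundedness also in the mean. This proves the second claim. For the last one, note that $p^*=p$ if and only if $p$ is almost everywhere constant on $\{p>0\}$.
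\end{proof}

For a Gaussian density restricted to $\Omega$, the limit is the restricted Gaussian with its covariance matrix multiplied by $1+1/d$. This bias is small in high dimensions, but there the limit is far away. We close with a bound that holds for every $K$ and $d$ and does not need Assumption \ref{ass:cube}. It is stated for a single condition. For a minimizer of $\Lcal_K$ it applies to almost every $y$, with any center $m\in\Omega$.

\begin{theorem}
\label{thm:collapse}
Let $x\sim p$ have a finite first moment, let $m\in X$, and put
\begin{align*}
\sigma=\EE|x-m|\,,\qquad\kappa=\frac1\sigma\max_{|e|=1}\EE\left[\frac{\langle x-m,e\rangle^2}{|x-m|}\right]\,.
\end{align*}
Every $\mu$ with finite first moment and $L_K(\mu)\leq L_K(\delta_m)$ satisfies
\begin{align*}
\int|u-m|\,d\mu(u)\leq(1+\sqrt2)\,K\sqrt\kappa\;\sigma\,.
\end{align*}
If $p$ is rotationally invariant around $m$, then $\kappa=1/d$. In that case an optimal generator for $K=2$ keeps less than a fraction $5/\sqrt d$ of the spread $\sigma$.
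\end{theorem}
\begin{proof}
Take $m=0$ and put $t=\int|u|\,d\mu$. Note that $L_K(\delta_0)=\sigma$. For fixed $x$, let $(\bu,\bv)$ be an optimal coupling of $\mu^K$ and $\mu^K_x$, and let $I$ be the random position at which $x$ is inserted into $\bv$. Define
\begin{align*}
U^2=|u_I|^2+\sum_{i\neq I}|u_i-v_i|^2\,,\qquad P=\max_i\frac{|\langle x,u_i\rangle|}{|u_i|}\,,\qquad A=\sqrt{|x|^2-P^2}\,,
\end{align*}
with $U\geq0$ and $0/0=0$. Since $\langle x,u_I\rangle\leq UP$, we have
\begin{align*}
|\bu-\bv|^2=|x|^2-2\langle x,u_I\rangle+U^2\geq A^2+(U-P)^2\,.
\end{align*}
Moreover $\sum_i|u_i|-\sum_{i\neq I}|v_i|\leq\sqrt K\,U$, and the left hand side has mean $Kt-(K-1)t=t$. So $\EE[U]\geq t/\sqrt K$ for every $x$. Jensen's inequality, applied first for fixed $x$ and then to the average over $x$, yields
\begin{align}
\label{eq:jensen}
\sigma^2\geq L_K(\mu)^2\geq\EE[A]^2+\left(\frac t{\sqrt K}-\EE[P]\right)_+^2\,.
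\end{align}
In \eqref{eq:jensen} the variables $x\sim p$ and $\bu\sim\mu^K$ are independent. Bounding the maximum in $P^2$ by a sum gives $\EE[P^2/|x|]\leq K\kappa\sigma$. Hence $\EE[P]\leq\sqrt{K\kappa}\,\sigma$ by the Cauchy-Schwarz inequality. From $0\leq|x|-A\leq P^2/|x|$ we get
\begin{align*}
\sigma^2-\EE[A]^2\leq2\sigma\,(\sigma-\EE[A])\leq2K\kappa\sigma^2\,.
\end{align*}
Inserting both bounds into \eqref{eq:jensen} gives $t/\sqrt K\leq(1+\sqrt2)\sqrt{K\kappa}\,\sigma$. Finally, the matrix $\EE[xx^\top/|x|]$ has trace $\sigma$, and it is a multiple of the identity if $p$ is rotationally invariant. In that case $\kappa=1/d$.
\end{proof}

\end{document}
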